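\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{On the Regret of Ranking Long Sequences\\ with Contextual Bandits: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Santara, Gentile, Aggarwal and Li gave a high-probability regret bound for generalized linear cascading bandits in which the learner chooses the length of its sequence and the payoffs depend on position. We give a short, self-contained proof of their theorem, for the same algorithm and with the same constants. A telescoping identity charges the regret of each round to the observed items, with weights that keep the total charge in $[0,2]$ however long the sequence is. As a result, the only concentration inequality we need is the scalar one of Hoeffding and Azuma.
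\end{abstract}

\section{Introduction}

In a cascading bandit problem \cite{kveton}, the learner commits to an ordered list of items, which are tried one after another until one succeeds. Every item on the list affects the expected reward, but only a random prefix of the list produces feedback. A regret analysis has to reconcile these two facts, and to do so cheaply when lists are long.

Santara et al.\ \cite{santara} studied a contextual version with position-dependent rewards and a loss for giving up. Their main result, Theorem~1 in \cite{santara}, is a high-probability regret bound that scales as $\sqrt{bT}$ for $T$ rounds and lists of length at most $b$. Its proof introduces a second design matrix, in which each item is weighted by its probability of being observed. This matrix is then compared with the algorithm's own through matrix martingale concentration.

{\bf Our contribution.}
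We prove this theorem in full from two short lemmas. The first bounds the regret of a round by the expectation of a weighted sum of estimation errors over the observed items. The weights telescope, and this is what shortens the proof. It makes the sum at most $2$, so that Azuma's inequality removes the expectation. It also bounds the Euclidean norm of the weights independently of $b$, so that one application of Cauchy--Schwarz finishes the argument. The second lemma gives the confidence ellipsoid by expanding a square. No lemma of \cite{santara} is used.

{\bf Related work.}
The closest technique is the triggering probability equivalence of \cite{liu23}, which replaces observation probabilities by observation indicators inside an expectation. It yields bounds on the expected regret under a linear model, and \cite{liu24log} treats the logistic model in the same framework. Our one-round identity is an instance of the value difference (or simulation) lemma of reinforcement learning \cite{kearns,dann}. For non-contextual cascades, \cite{kaluguri} unrolls a recursion of the same kind and then bounds its coefficients by a constant, whereas we keep the coefficients and use their telescoping. Our second lemma follows the known analyses of the online Newton step \cite{hazan,gentile,zhang,jun}. Section~\ref{s:ind} compares the proofs, and Appendix~\ref{a:further} gives further credits.

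\section{Setting and Main Notation}

The setting is that of \cite{santara}. Let $A=\{x\in\R^d:\|x\|_2\le1\}$ and $b\ge1$. In round $t=1,\ldots,T$ the learner receives a finite set of items $A_t\subseteq A$, a budget $b_t\le b$, and rewards and losses
\[
1\ge r_{1,t}\ge r_{2,t}\ge\ldots\ge0~,\qquad \ell_{0,t},\ell_{1,t},\ldots\in[-1,0]~.
\]
All of these may depend on the past. The learner plays a sequence $J_t=\langle x_{1,t},\ldots,x_{s_t,t}\rangle$ of $s_t\le b_t$ distinct items of $A_t$, possibly empty. A random vector $Y_t$ assigns an outcome in $\{0,1\}$ to every item of $A_t$, and $y_{i,t}$ denotes the outcome of $x_{i,t}$.

If some played item has outcome $1$, let $n_t$ be the first such position; the payoff is $R(J_t,Y_t)=r_{n_t,t}$. Otherwise let $n_t=s_t$; the payoff is $R(J_t,Y_t)=\ell_{s_t,t}$. In both cases the learner observes $y_{1,t},\ldots,y_{n_t,t}$. We write $\|x\|_M^2=x^\top Mx$, and omit the subscript $t$ when the round is fixed.

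\subsection{Generative model}

Let $\E_t$ denote expectation given everything that precedes the draw of $Y_t$, including $J_t$. Under this conditioning the outcomes are independent, and item $x$ has outcome $1$ with probability $p(x)$. A sequence whose items have success probabilities $p_1,\ldots,p_s$ has expected payoff
\begin{equation}\label{e:F}
F(p_1,\ldots,p_s)=\ell_s+\sum_{k=1}^s\rho_k\Bigl(1-\prod_{i\le k}(1-p_i)\Bigr)~,
\end{equation}
where $\rho_k=r_k-r_{k+1}\ge0$ for $k<s$, and $\rho_s=r_s-\ell_s\ge0$. Indeed, the payoff equals $\ell_s$, plus $\rho_k$ for each $k$ such that the first $k$ items contain a success. Let $J_t^*$ maximize the expected payoff among sequences of at most $b_t$ distinct items of $A_t$. The cumulative regret is
\[
\Reg_T=\sum_{t=1}^T\E_t\bigl[R(J_t^*,Y_t)-R(J_t,Y_t)\bigr]~.
\]

\subsection{Parametric model}

We have $p(x)=\sigma(u^\top x)$, where $u\in\R^d$ is unknown and the link $\sigma:\R\to[0,1]$ is differentiable and non-decreasing. The link adopted in \cite{santara} is the logistic one, $\sigma(\Delta)=e^\Delta/(1+e^\Delta)$.

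\section{Independent Outcomes}\label{s:ind}

\begin{algorithm}[t]
{\bf Input:} $D$, $b$, $c_{\sigma'}$, exploration parameter $\alpha$.\qquad
{\bf Init:} $M=bI$, $w=0$.\\
{\bf For} $t=1,\ldots,T$:
\begin{enumerate}
\item Set $M_t=M$, $w_t=w$, and $q_t(x)=\sigma\bigl(w_t^\top x+\sqrt\alpha\,\|x\|_{M_t^{-1}}\bigr)$ for $x\in A_t$.
\item List $A_t$ as $x_{1,t},x_{2,t},\ldots$ in non-increasing order of $q_t$. Play the prefix $J_t$ whose length $s_t$ maximizes $F(q_t(x_{1,t}),\ldots,q_t(x_{s,t}))$ over $0\le s\le\min\{b_t,|A_t|\}$.
\item {\bf For} $i=1,\ldots,s_t$, with $x=x_{i,t}$:
\begin{enumerate}
\item replace $w$ by its projection, in the norm $\|\cdot\|_M$, onto $\{w':|x^\top w'|\le D\}$;
\item if $i\le n_t$, set $M\leftarrow M+xx^\top$, and then
$w\leftarrow w+\frac{1}{c_{\sigma'}}\bigl(y_{i,t}-\sigma(w^\top x)\bigr)M^{-1}x$.
\end{enumerate}
\end{enumerate}
\caption{The algorithm of \cite{santara} for independent outcomes.}\label{alg}
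\end{algorithm}

Algorithm~\ref{alg} is Algorithm~1 of \cite{santara} with the update counter suppressed.\footnote{There, the residual $y-\sigma(\Delta)$ is written as $\sigma(-\Delta)$ if $y=1$ and as $-\sigma(\Delta)$ if $y=0$. The two forms agree whenever $\sigma(-\Delta)=1-\sigma(\Delta)$. The logistic link has this symmetry, and the analysis in \cite{santara} relies on it, as it does on the monotonicity of $\sigma$.}
It ranks items by optimistic success probabilities $q_t(x)$, and takes one Newton step per observed outcome. All proofs are in Appendix~\ref{a:proofs}.

\begin{theorem}\label{t:main}
Let $D>0$ satisfy $|u^\top x|\le D$ for all $x\in A$. Suppose that $\sigma'\le z$ on $\R$, and that on $[-D,D]$ we have $0<1-c_\sigma\le\sigma\le c_\sigma<1$ and $\sigma'\ge c_{\sigma'}>0$. For $0<\delta<1/e$ set
\[
K=\frac{c_\sigma}{1-c_\sigma}~,\qquad L=\log\frac{2b(T+4)}{\delta}~,
\]
and run Algorithm~\ref{alg} with any
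\begin{equation}\label{e:alpha}
\alpha\ge bD^2+\Bigl(\frac{c_\sigma}{c_{\sigma'}}\Bigr)^2\Bigl(d\log\Bigl(1+\frac{2KT}{b}\Bigr)+4L\Bigr)~.
\end{equation}
Then, with probability at least $1-\delta$, both of the following hold:
\begin{align}
\Reg_T&\le 8z\sqrt{KT\alpha\,d\log(1+T/d)}+\sqrt{2TL}~,\label{e:sharp}\\
\Reg_T&\le 4z\sqrt{eKT\alpha}\;d\log(1+T)~.\label{e:orig}
\end{align}
\end{theorem}

\begin{remark}
The exploration parameter of \cite{santara} is
\begin{align*}
\alpha(b,d,T,\delta)={}&2bD^2+\Bigl(\frac{c_\sigma}{c_{\sigma'}}\Bigr)^2d\log\Bigl(1+\frac2b\Bigl(KT+4\log\frac{4(T+1)}{\delta}\Bigr)\Bigr)\\
&+\Bigl(24\Bigl(\frac{c_\sigma}{c_{\sigma'}}\Bigr)^2+\frac{72(1+D)}{c_{\sigma'}}\Bigr)L+20D^2\log\frac{2bd(T+1)}{\delta}~,
\end{align*}
which satisfies \eqref{e:alpha} term by term. With this choice, \eqref{e:orig} is exactly their Theorem~1. For large $T$, bound \eqref{e:sharp} is smaller by a factor of order $\sqrt{d\log T}$, simply because we keep the square root in the last Cauchy--Schwarz step.
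\end{remark}

\noindent{\bf Proof comparison.}
The only earlier proof of this theorem that we know of is the original one.\footnote{We refer throughout to the arXiv text, and have not examined the proof in the proceedings version.} It has three parts.
\begin{itemize}
\item A single round is handled by two backward inductions, an exchange argument and the multivariate mean value theorem. Here \eqref{e:F} and a telescoping sum suffice (Lemma~\ref{l:round}).
\item The confidence ellipsoid requires a surrogate loss, a comparison of its variance with its mean, and two uses of a Freedman-type inequality. Here we expand a square, apply the Hoeffding--Azuma inequality and take a union bound (Lemma~\ref{l:conf}).
\item The rounds are summed by means of a probability-weighted matrix $\bar M$, the matrix Freedman inequality, a stratification argument and a Sherman--Morrison recursion. None of these is needed here.
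\end{itemize}
Dispensing with $\bar M$ also avoids two steps of \cite{santara} that need repair. A lower bound on the largest eigenvalue of $M-\bar M/2$ is used there as a lower bound on all its Rayleigh quotients. Moreover, the one-round bound is applied with confidence widths computed from $\bar M$, while the algorithm computes them from $M$.

Later analyses of cascades with features \cite{vial,liu23,choi,liu24log} reach better rates in $b$, but for other algorithms and models, so they do not give Theorem~\ref{t:main}. The argument of \cite{liu23}, carried over to our setting, amounts to replacing every weight in Lemma~\ref{l:round} by $2$. This is enough in expectation. However, the resulting sum can be of order $b$ in a single round, so a high-probability bound like \eqref{e:orig} would call for further tail estimates. With the exact weights the sum never exceeds $2$.

\section{Conclusions}

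The regret bound of \cite{santara} follows from a telescoping identity and two textbook inequalities, with no change to the algorithm or its tuning. The reason is that the weights in the identity already account for the fact that a cascade ends at its first success.

\appendix
\section{Appendix}\label{a:proofs}

The assumptions of Theorem~\ref{t:main} are in force throughout. They imply
\[
\|u\|_2\le D~,\qquad c_\sigma\ge\tfrac12~,\qquad K\ge1~,\qquad 1-c_\sigma\ge\tfrac1{2K}~,\qquad z\ge c_{\sigma'}~,\qquad L>3~.
\]
For $i\le n_t$, let $M_{i,t}=M_t+\sum_{j\le i}x_{j,t}x_{j,t}^\top$ be the matrix just after the $i$-th update of round $t$.

We use two textbook facts, whose proofs we recall: the Hoeffding--Azuma inequality \cite{hoeffding,azuma,howard} and the elliptical potential bound \cite{hazan,abbasi}.

\begin{fact}\label{f:azuma}
Let $X_1,X_2,\ldots$ be a finite martingale difference sequence, where $X_k$ lies in a predictable interval of length $h_k$. For any fixed $\lambda>0$, with probability at least $1-e^{-L}$,
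\[
\sum_{k\le m}X_k\le\frac\lambda8\sum_{k\le m}h_k^2+\frac L\lambda\qquad\mbox{for all $m$.}
\]
\end{fact}
\begin{proof}
By Hoeffding's lemma, the conditional mean of $e^{\lambda X_k}$ is at most $e^{\lambda^2h_k^2/8}$. So $\prod_{k\le m}e^{\lambda X_k-\lambda^2h_k^2/8}$ is a non-negative supermartingale started at $1$. By Ville's maximal inequality, it ever exceeds $e^L$ with probability at most $e^{-L}$.
\end{proof}

\begin{fact}\label{f:pot}
Let $N=\sum_{t\le T}n_t$ and $S=\sum_{t\le T}\sum_{i\le n_t}\|x_{i,t}\|^2_{M_{i,t}^{-1}}$. Then $S\le d\log\bigl(1+\frac{N}{bd}\bigr)$.
\end{fact}
\begin{proof}
If $M_+=M+xx^\top$, then $\|x\|^2_{M_+^{-1}}=1-\frac{\det M}{\det M_+}\le\log\frac{\det M_+}{\det M}$. These logarithms telescope. The first determinant is $b^d$. The last matrix has trace at most $bd+N$, hence determinant at most $(b+N/d)^d$.
\end{proof}

The first lemma concerns a single round. We write $p_i=p(x_i)$ and $q_i=q(x_i)$ for the items as sorted in Step~2.

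\begin{lemma}\label{l:round}
Suppose that $q(x)\ge p(x)$ for all $x\in A_t$. Then there are weights $g_1,\ldots,g_s\in[0,2]$, determined before $Y$ is drawn, such that
\[
\sum_{i\le s}q_ig_i\le2\qquad\mbox{and}\qquad
\E_t\bigl[R(J^*,Y)-R(J,Y)\bigr]\le\E_t\Bigl[\,\sum_{i\le n}(q_i-p_i)\,g_i\Bigr]~.
\]
\end{lemma}
\begin{proof}
Define $v_{s+1}=\ell_s$ and, for $i=s,\ldots,1$,
\[
v_i=q_ir_i+(1-q_i)v_{i+1}~,\qquad g_i=r_i-v_{i+1}~.
\]
Thus $v_i$ is the expected payoff under $q$ once position $i$ is reached, and $v_1=F(q_1,\ldots,q_s)$. Since $v_{i+1}$ is a convex combination of $r_{i+1},\ldots,r_s,\ell_s$, we have $g_i\in[0,2]$. Since $q_ig_i=v_i-v_{i+1}$, we have $\sum_{i\le s}q_ig_i=v_1-\ell_s\le2$.

Let $J^*=\langle x_1^*,\ldots,x^*_{s^*}\rangle$. For each $k\le s^*$, the numbers $q_1,\ldots,q_k$ are the $k$ largest values of $q$, and so
$\prod_{i\le k}(1-q_i)\le\prod_{i\le k}(1-q(x_i^*))\le\prod_{i\le k}(1-p(x_i^*))$. By \eqref{e:F} and the choice of $s$,
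\[
\E_t[R(J^*,Y)]\le F(q_1,\ldots,q_{s^*})\le v_1~.
\]

Finally, $R(J,Y)=v_{n+1}+\sum_{i\le n}y_ig_i$, because both sides equal $r_n$ if there is a success and $\ell_s$ if there is none. Subtracting this from $v_1=v_{n+1}+\sum_{i\le n}q_ig_i$ gives
\[
v_1-R(J,Y)=\sum_{i\le n}(q_i-y_i)\,g_i~.
\]
The event $\{i\le n\}$ depends only on $y_1,\ldots,y_{i-1}$, so under $\E_t$ we may replace $y_i$ by $p_i$.
\end{proof}

Call round $t$ \emph{good} if $\|w_t-u\|^2_{M_t}\le\alpha$. This is decided before $Y_t$ is drawn.

\begin{lemma}\label{l:conf}
With probability at least $1-(T+1)e^{-L}$, all rounds are good.
\end{lemma}
\begin{proof}
We follow the quantity $\|w-u\|_M^2$, which is initially at most $bD^2$. Step~3(a) cannot increase it, being a projection onto a closed convex set that contains $u$.

Let Step~3(b) take $(M,w)$ to $(M_+,w_+)$ on item $x$ with outcome $y$. Put
\[
a=(w-u)^\top x~,\qquad\gamma=y-\sigma(w^\top x)~,\qquad X=\frac{2a}{c_{\sigma'}}\,(y-p(x))~.
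\]
Both $w^\top x$ and $u^\top x$ lie in $[-D,D]$. Hence $|\gamma|\le c_\sigma$ and $a\,(\sigma(w^\top x)-p(x))\ge c_{\sigma'}a^2$, and the latter says that $2a\gamma/c_{\sigma'}\le X-2a^2$. Expanding the square,
\begin{align}
\|w_+-u\|_{M_+}^2-\|w-u\|_M^2
&=a^2+\frac{2a\gamma}{c_{\sigma'}}+\Bigl(\frac{\gamma}{c_{\sigma'}}\Bigr)^2\|x\|^2_{M_+^{-1}}\notag\\
&\le X-a^2+\Bigl(\frac{c_\sigma}{c_{\sigma'}}\Bigr)^2\|x\|^2_{M_+^{-1}}~.\label{e:step}
\end{align}
List the pairs $(t,i)$ with $t\le T$ and $i\le b$ in time order, setting $X=a=0$ when $i>n_t$. Both $a$ and the event $\{i\le n_t\}$ are determined before $y_{i,t}$ is revealed. So the variables $X$ are martingale differences, lying in predictable intervals of length $2|a|/c_{\sigma'}$. By Fact~\ref{f:azuma} with $\lambda=2c_{\sigma'}^2$, except with probability $e^{-L}$, all partial sums of $X-a^2$ are at most $L/(2c_{\sigma'}^2)\le2L(c_\sigma/c_{\sigma'})^2$. Summing \eqref{e:step} then gives
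\begin{equation}\label{e:conf}
\|w_t-u\|_{M_t}^2\le bD^2+\Bigl(\frac{c_\sigma}{c_{\sigma'}}\Bigr)^2(S+2L)\qquad\mbox{for all $t$.}
\end{equation}

It remains to bound $S$. The event $n_t>4KL$ requires the first $\lfloor4KL\rfloor\ge2KL$ items to fail, and each fails with probability at most $c_\sigma\le e^{-1/(2K)}$. So, except with probability $Te^{-L}$, we have $N\le4KLT$. In that case Fact~\ref{f:pot} gives
\[
S\le d\log\Bigl(\Bigl(1+\frac{2KT}b\Bigr)\Bigl(1+\frac{2L}d\Bigr)\Bigr)\le d\log\Bigl(1+\frac{2KT}b\Bigr)+2L~,
\]
and by \eqref{e:alpha} the right-hand side of \eqref{e:conf} is at most $\alpha$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t:main}}]
In a good round, $|(w_t-u)^\top x|\le\sqrt\alpha\,\|x\|_{M_t^{-1}}$ by Cauchy--Schwarz. As $0\le\sigma'\le z$, this gives
\begin{equation}\label{e:width}
0\le q_t(x)-p(x)\le2z\sqrt\alpha\,\|x\|_{M_t^{-1}}\qquad\mbox{for all $x\in A_t$,}
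\end{equation}
so Lemma~\ref{l:round} applies. Set $Z_t=\sum_{i\le n_t}(q_{i,t}-p_{i,t})\,g_{i,t}$ if round $t$ is good, and $Z_t=0$ otherwise. Since $\sum_iq_{i,t}g_{i,t}\le2$, we have $Z_t\in[0,2]$. Apply Fact~\ref{f:azuma} to $\E_t[Z_t]-Z_t$ with $\lambda=\sqrt{2L/T}$, and combine it with Lemma~\ref{l:conf}. With probability at least $1-(T+2)e^{-L}\ge1-\delta$,
\begin{equation}\label{e:realized}
\Reg_T\le\sum_{t=1}^T\E_t[Z_t]\le\sum_{t=1}^TZ_t+\sqrt{2TL}~.
\end{equation}
In a good round we also have
\begin{align*}
\sum_{i\le n_t}g_{i,t}^2&\le4K\sum_{i\le n_t}q_{i,t}\,g_{i,t}\le8K\\
&\qquad\mbox{(since $g_{i,t}\le2$ and $q_{i,t}\ge p_{i,t}\ge1-c_\sigma\ge\tfrac1{2K}$),}\\[1mm]
(q_{i,t}-p_{i,t})^2&\le8z^2\alpha\,\|x_{i,t}\|^2_{M_{i,t}^{-1}}\qquad\mbox{for $i\le n_t$}\\
&\qquad\mbox{(by \eqref{e:width} and $M_{i,t}\preceq M_t+bI\preceq2M_t$).}
\end{align*}
Cauchy--Schwarz over all observed items of good rounds yields $\sum_tZ_t\le\sqrt{8KT}\,\sqrt{8z^2\alpha S}$. Since $N\le bT$, Fact~\ref{f:pot} gives $S\le d\log(1+T/d)$. Substituting into \eqref{e:realized} proves \eqref{e:sharp}.

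Bound \eqref{e:orig} follows by arithmetic. Let $B=z\sqrt{KT\alpha}$ and $\Lambda=d\log(1+T)$, so that the claim is $\Reg_T\le4\sqrt e\,\Lambda B$. By \eqref{e:alpha}, $z^2\alpha\ge4c_\sigma^2L\ge L$, whence $B\ge\sqrt{TL}$. If $T\ge7$, then $\Lambda\ge2$, and \eqref{e:sharp} gives
\[
\Reg_T\le(8\sqrt\Lambda+\sqrt2)\,B\le\tfrac9{\sqrt2}\,\Lambda B\le4\sqrt e\,\Lambda B~.
\]
If $T\le6$, then $B\ge\sqrt{3T}\ge T/2$ and $\sqrt e\,\Lambda\ge\sqrt e\log2>1$. Payoffs lie in $[-1,1]$, so $\Reg_T\le2T\le4B\le4\sqrt e\,\Lambda B$.
\end{proof}

\section{Further Related Work}\label{a:further}

Charging regret to observed items goes back to \cite{kveton}, and \cite{wang} turned the weighting of errors by observation probabilities into a general smoothness condition. The connection between that condition and value difference lemmas is made in \cite{liu24rl}, while \cite{du} proves a value difference lemma for cascading Markov decision processes. The variance-aware analyses of \cite{vial,liu22} exploit the fact that items with large success probabilities are rarely examined in large numbers. The inequality $\sum_iq_ig_i\le2$ can be read as a deterministic form of this fact.

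Recursions like \eqref{e:step} appear in \cite{gentile,zhang,jun}. In \cite{zhang} the noise term is controlled by Bernstein's inequality and peeling. Absorbing it instead into the negative quadratic term, with one fixed value of $\lambda$, is a standard device from the analysis of least squares; see, e.g., \cite{russo}.

\end{document}
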